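\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\f}{\bs{f}}
\newcommand{\X}{\bs{X}}
\newcommand{\V}{\bs{V}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\vh}{\vec{\bs{h}}}

\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of Serres' microlocal normal forms for two-dimensional control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\dot q=\f(q,u)$ be a smooth control system on a surface, with scalar input and with $\f_u\wedge\f_{uu}\neq0$.
Serres gave two normal forms for such a system, local in the state and the input, by means of the Pontryagin Maximum Principle.
We give a short proof of both that uses no optimal control theory.
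In the normal case, $\f\wedge\f_u\neq0$, the normalizing feedback is a level set of a first integral of the curl of an explicit one-form.
In the abnormal case, $\f\wedge\f_u=0$, it comes from the implicit function theorem, and the normal form exists if and only if $\f\neq0$ at the base point.
The expressions for the control curvature are also recovered.

\medskip
\noindent{\bf Keywords:} Feedback equivalence, normal form, Hilbert's invariant integral, control curvature.

\medskip
\noindent{\bf MSC2020:} 37C10; 93B10; 93C10; 93C15
\end{abstract}

%
%
\section{Introduction}

Throughout, smooth means $\mathcal C^\infty$.

Normal forms under state-feedback transformations are known for controllable linear systems (Brunovsk\'y \cite{Brunovsky}) and for various classes of control-affine systems (see for instance \cite{AgrachevZelenko,JakubczykRespondek}).
Serres \cite{Serres} considered the fully nonlinear smooth systems
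\begin{equation}\label{sys}
\dot q=\f(q,u),\qquad q\in M,\quad u\in U,\qquad \dim M=2,\quad\dim U=1,
\end{equation}
that satisfy the strong convexity condition
\begin{equation}\label{conv}
\f_u\wedge\f_{uu}\neq0,
\end{equation}
where letter subscripts denote partial derivatives.
He gave one normal form near a point of a normal extremal and another near a point of an abnormal extremal.
For the first, he builds a chart from the flows of two canonical vector fields on a level set of the maximized Hamiltonian in $T^*M$.
He then invokes the time-optimality of a family of coordinate lines and applies the Pontryagin Maximum Principle with transversality conditions.
The second is stated as an adaptation of the first, without a detailed proof.
Related semi-normal forms, with remainder terms, along a reference extremal are due to Bonnard and Kupka \cite{BonnardKupka}.
They are applied to Zermelo's problem in \cite{BCGW}, where, as here, the work is done on $M\times U$ and the abnormal extremals are located by the vanishing of a determinant.

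We prove both normal forms using only the implicit function theorem, the rectification of a vector field, the Poincar\'e lemma in the plane and Taylor's formula.
In the normal case one of the coordinates must solve a Hamilton--Jacobi equation, so the method of characteristics would be another route.
We look for the feedback first and for the coordinate afterwards.
The only requirement on the feedback is that its graph be tangent to a vector field on $M\times U$.
Thus no Hamiltonian or extremal has to be constructed, no optimality has to be proved, and no transversality condition has to be propagated along a flow.

The idea behind this is classical.
Choosing a field so that a certain one-form becomes closed is the method of Hilbert's invariant integral \cite[Problem 23]{Hilbert}, and its description by vortex lines can be found in \cite[\S44]{Arnold}.
Our one-form is, up to sign, the restricted Liouville form used in \cite[Chapter 23]{AgrachevSachkov} and \cite{SerresFlat}.
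The contribution of this note is to reduce the normal forms to this device.

\medskip
Section \ref{prelim} contains the conventions and a lemma common to the two cases.
The main results are in Section \ref{forms}.
Theorem \ref{normal} is \cite[Theorem 3.1]{Serres} and treats points where $\f\wedge\f_u\neq0$.
Theorem \ref{abnormal} is \cite[Theorem 3.3]{Serres} and treats points where $\f\wedge\f_u=0$.
It makes explicit the condition $\f\neq0$, which is not written in \cite{Serres} but is necessary for the conclusion.
Section \ref{curv}, on which the two theorems do not depend, recovers the accompanying statements of \cite{Serres} about extremals and curvature.

%
%
\section{Preliminaries}\label{prelim}

\subsection{Conventions}

Fix a base point $(q_0,u_0)$ at which (\ref{conv}) holds, and a coordinate $u$ on $U$.
All objects are smooth and are defined near the base point, or near $q_0$, on neighborhoods that we shrink as needed.
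System (\ref{sys}) \emph{has a given microlocal form} if a local diffeomorphism $(q,u)\mapsto(\phi(q),\psi(q,u))$ at the base point brings it to that form.
A \emph{feedback} is a function $u=k(q)$ with $k(q_0)=u_0$.

Where $\f\wedge\f_u\neq0$, condition (\ref{conv}) allows us to write
\begin{equation}\label{eps}
\f_{uu}=-\epsilon\alpha\f-\beta\f_u,\qquad \alpha>0,\quad\epsilon=\pm1.
\end{equation}
As in \cite{Serres}, the curves of admissible velocities $u\mapsto\f(q,u)$ are called \emph{convex} if $\epsilon=1$ and \emph{concave} if $\epsilon=-1$.

By the rectification theorem, a vector field that is nonzero at a point equals $\partial/\partial z_1$ in suitable local coordinates $z_1,\dots,z_n$.
Hence, if a tangent vector $\eta$ at that point is linearly independent of the field, the field has a first integral $I$ with $dI(\eta)\neq0$, namely one of $z_2,\dots,z_n$.

\subsection{Reduction to the choice of a feedback and a chart}

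\begin{lemma}\label{taylor}
Let $f_1,f_2$ be the components of $\f$ in a chart $(q_1,q_2)$.
Suppose that, for some feedback $k$ and some constants $c_1,c_2$,
\begin{equation}\label{crit}
f_1=c_1,\qquad f_2=c_2,\qquad \partial_uf_2=0\qquad\text{on the graph } u=k(q).
\end{equation}
Then $\partial_u^2f_2(q_0,u_0)\neq0$. If $\sigma$ denotes its sign, system (\ref{sys}) has the microlocal form
\begin{equation}\label{common}
\dot q_1=v,\qquad \dot q_2=c_2+\sigma e^{2a(q_1,q_2,v)}(v-c_1)^2,
\end{equation}
with $a$ smooth and with $v=c_1$ at the base point.
\end{lemma}

\begin{proof}
At the base point, (\ref{conv}) reads $\partial_uf_1\cdot\partial_u^2f_2\neq0$.
So we may take $v=f_1(q,u)$ as the new control and write $f_2=F(q,v)$.
The graph of $k$ becomes $v=c_1$, and on it
$F=c_2$, $F_v=0$ and $F_{vv}=\partial_u^2f_2/(\partial_uf_1)^2$.
By Taylor's formula,
\[
F(q,v)=c_2+(v-c_1)^2\int_0^1(1-t)\,F_{vv}\big(q,c_1+t(v-c_1)\big)\,dt .
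\]
The integral is smooth and has sign $\sigma$ near the base point, so it equals $\sigma e^{2a}$ with $a$ smooth.
\end{proof}

%
%
\section{Microlocal normal forms}\label{forms}

In each of the two cases it remains to find a feedback and a chart satisfying (\ref{crit}).

\subsection{Normal case}

Suppose that $\f\wedge\f_u\neq0$ at the base point, and let $(x,y)$ be any chart at $q_0$.
Define $\omega=P(x,y,u)\,dx+Q(x,y,u)\,dy$ by
\begin{equation}\label{omega}
\omega(\f)=1,\qquad\omega(\f_u)=0.
\end{equation}
Differentiating the second equation in $u$ and using (\ref{eps}), we get
\begin{equation}\label{omegau}
\omega_u(\f_u)=-\omega(\f_{uu})=\epsilon\alpha\neq0 .
\end{equation}
Thus $(P_u,Q_u)\neq(0,0)$, and the vector field
\[
\bxi=\operatorname{curl}(P,Q,0)=-Q_u\,\partial_x+P_u\,\partial_y+(Q_x-P_y)\,\partial_u
\]
is linearly independent of $\partial_u$.
It therefore has a first integral $I$ with $I_u\neq0$.
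The level set of $I$ through the base point is the graph of a feedback $u=k(x,y)$.
Since $\bxi$ is tangent to this graph, on it we have
\[
0=\bxi(u-k)=(Q_x+Q_uk_x)-(P_y+P_uk_y).
\]
This says that the one-form $P(x,y,k)\,dx+Q(x,y,k)\,dy$ on $M$ is closed.
Write it as $dq_2$.

The vector field $\X(q)=\f(q,k(q))$ does not vanish, so it has a first integral $q_1$ with $dq_1\neq0$.
Together with (\ref{omega}), this gives
\[
dq_1(\f)=0,\qquad dq_2(\f)=1,\qquad dq_2(\f_u)=0\qquad\text{on the graph } u=k(q).
\]
The first two equalities show that $dq_1$ and $dq_2$ are independent, so $(q_1,q_2)$ is a chart.
The three together are (\ref{crit}) with $(c_1,c_2)=(0,1)$.
At the base point $\partial_u^2f_2=\omega(\f_{uu})=-\epsilon\alpha$, so $\sigma=-\epsilon$.
Lemma \ref{taylor}, with the new control renamed $u$, completes the proof of the first normal form.

\begin{theorem}\label{normal}
Suppose that $\f_u\wedge\f_{uu}\neq0$ and $\f\wedge\f_u\neq0$ at $(q_0,u_0)$.
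Then, near this point, system (\ref{sys}) has the microlocal form
\begin{equation}\label{NF}
\dot q_1=u,\qquad \dot q_2=1-\epsilon e^{2a(q_1,q_2,u)}u^2,
\end{equation}
with $a$ smooth and with $u=0$ at the base point.
Here $\epsilon=1$ for convex and $\epsilon=-1$ for concave curves of admissible velocities.
\end{theorem}

\begin{remark}
The chart of \cite{Serres} has as its $q_1$-axis a particular curve tangent to $\f_u(q_0,u_0)$.
Any regular curve $\gamma(s)$ with this tangent direction at $\gamma(0)=q_0$ can be prescribed here.
Indeed, by (\ref{omegau}) the equation $\omega|_{(\gamma(s),u)}(\gamma'(s))=0$ has a smooth solution $u=u(s)$ with $u(0)=u_0$.
The form $\omega_u$ annihilates the nonzero projection of $\bxi$ to $M$ but not $\gamma'(0)$, so $\bxi$ is transverse to the surface $\{(\gamma(s),u)\}$.
We may therefore choose $I=u-u(s)$ on that surface.
Then $dq_2(\gamma')=0$, so we can take $q_2=0$ on $\gamma$.
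Since $\X$ is transverse to $\gamma$, we can also take $q_1(\gamma(s))=s$.
\end{remark}

\subsection{Abnormal case}

Suppose now that $\f\wedge\f_u=0$ at the base point, so that $\f=\mu\f_u$ there for some number $\mu$.
Assume first that $\mu\neq0$.
In any chart, at the base point,
\[
\partial_u\det(\f,\f_u)=\det(\f,\f_{uu})=\mu\det(\f_u,\f_{uu})\neq0 .
\]
Hence the equation $\f\wedge\f_u=0$ defines a feedback $u=k(q)$.
Choose a chart in which the nonvanishing field $\f(q,k(q))$ is $\partial/\partial q_1$.
On the graph of $k$ the vector $\f_u$ is parallel to $\f$, so (\ref{crit}) holds with $(c_1,c_2)=(1,0)$.
Replacing $q_2$ by $-q_2$ if necessary, we get $\sigma=1$, and Lemma \ref{taylor} gives the form (\ref{AF}) below.

If $\mu=0$, that form is impossible, because its right-hand side never vanishes and state-feedback transformations preserve zero velocities.
This proves the second theorem.

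\begin{theorem}\label{abnormal}
Suppose that $\f_u\wedge\f_{uu}\neq0$ and $\f\wedge\f_u=0$ at $(q_0,u_0)$.
Then, near this point, system (\ref{sys}) has the microlocal form
\begin{equation}\label{AF}
\dot q_1=u,\qquad \dot q_2=e^{2a(q_1,q_2,u)}(1-u)^2,
\end{equation}
with $a$ smooth, if and only if $\f(q_0,u_0)\neq0$.
The base point then corresponds to $u=1$.
\end{theorem}

\begin{remark}
In order to have an abnormal trajectory, \cite{Serres} imposes a codimension-one condition on the set of velocities where $\f\wedge\f_u=0$.
No such hypothesis is needed above, and Theorem \ref{abnormal} covers every case in which the conclusion of \cite[Theorem 3.3]{Serres} can hold.
It would not be enough to ask that $\{\f\wedge\f_u=0\}$ be a surface in $M\times U$.
For $\f=(u,u^2)$, which satisfies (\ref{conv}), this set is the surface $u=0$, and $\f$ vanishes on it.
\end{remark}

\subsection{Extremals and curvature}\label{curv}

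Both normal forms read $\dot q_1=u$, $\dot q_2=F(q,u)$, with $F=c_2+\sigma e^{2a}(u-c_1)^2$.
Their control-dependent Hamiltonian is $p_1u+p_2F$.
For $p=(0,-\sigma)$ it equals $-\sigma c_2-e^{2a}(u-c_1)^2$.
It is maximal at $u=c_1$, and its $q$-derivatives vanish there.
So the lines $\dot q=(c_1,c_2)$, with this constant covector, are extremals.
The value of the Hamiltonian on them is $\epsilon$ for (\ref{NF}) and $0$ for (\ref{AF}), so they are normal in the first case and abnormal in the second.

Let $h$ be the maximum of the Hamiltonian over nearby controls, and let $\vh$ be its Hamiltonian field on the level $h=\epsilon=\pm1$.
This level carries a nowhere vanishing vertical field $\V$, canonical up to sign, and the control curvature $\kappa$ is defined by the relation
\begin{equation}\label{defk}
[\vh,[\V,\vh]]=\kappa\V
\end{equation}
(see \cite[Chapter 23]{AgrachevSachkov} and \cite[Section 2.3]{Serres}).
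We need no other property of $\V$.
The computation below is an instance of the one for dynamic pairs in \cite[Section 2.2]{JakubczykKrynski}.

Write $\partial_i=\partial/\partial q_i$.
Where $F-uF_u\neq0$, the level is parametrized by $(q,u)$ through $p=\epsilon(-F_u,1)/(F-uF_u)$.
Differentiating $F_u=-p_1/p_2$ by means of $\dot p_i=-p_2\,\partial_iF$ gives
\begin{equation}\label{EL}
\vh(F_u)=\partial_1F+F_u\,\partial_2F .
\end{equation}
Hence $\vh=u\,\partial_1+F\,\partial_2+w\,\partial_u$, where
\begin{equation}\label{w}
w=\frac{\partial_1F+F_u\,\partial_2F-u\,\partial_1F_u-F\,\partial_2F_u}{F_{uu}} .
\end{equation}
Put $\Z=[\partial_u,\vh]=\partial_1+F_u\,\partial_2+w_u\,\partial_u$.
By (\ref{EL}),
\[
[\vh,\Z]=-w_u\Z+B\,\partial_u,\qquad B=\vh(w_u)-\partial_1w-F_u\,\partial_2w .
\]
Write $\V=\rho\,\partial_u$ and denote derivatives along $\vh$ by dots. Then
\[
[\vh,[\V,\vh]]=(2\dot\rho-\rho w_u)\Z+(\rho B-\ddot\rho)\,\partial_u .
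\]
So (\ref{defk}) forces $\dot\rho=\frac12\rho w_u$, and
\begin{equation}\label{kappa}
\kappa=B-\ddot\rho/\rho=\tfrac12\vh(w_u)-\tfrac14w_u^2-\partial_1w-F_u\,\partial_2w .
\end{equation}
Since $F_{uu}\neq0$, the right-hand side is smooth on a whole neighborhood of the base point.
In particular, for (\ref{AF}) the curvature extends smoothly across the abnormal surface $u=1$.

Finally, let $\X=c_1\partial_1+c_2\partial_2$.
Formula (\ref{w}) gives $w=-2(\X a)(u-c_1)+O((u-c_1)^2)$.
On $u=c_1$ we therefore have $\vh=\X$, $w_u=-2\X a$ and $\partial_1w=\partial_2w=0$.
Substituting in (\ref{kappa}), we obtain
\[
\kappa(q,u)=-(\X^2a)(q,c_1)-\big((\X a)(q,c_1)\big)^2+O(u-c_1).
\]
With $\X=\partial_2$, $c_1=0$ for (\ref{NF}) and $\X=\partial_1$, $c_1=1$ for (\ref{AF}), these are the two curvature expansions of \cite{Serres}.

\end{document}
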